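# Cryptanalytic Extraction of Multi-Head Softmax Attention with Three Tokens

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. and, independently, Kim and Kim showed that a softmax attention model with $H$ heads and token dimension $d$ can be extracted from value queries. Both attacks separate the heads by varying the sequence length. They use sequences of up to $2H+1$ tokens, and $\Theta(H^2d^2)$ tokens in total. Inputs of length three are known to determine the model, but the proof of this fact gives no recovery algorithm.

In this paper, we give a polynomial-time extraction attack whose queries have at most three tokens, for any number of heads. This length is optimal. The attack submits at most $2H(d^2+d)-d+2H-1$ tokens in total, and we prove that every attack needs at least $2H(d^2+d)-d$. One finite transcript yields the parameters to every precision, with polynomial bit complexity and without any rank, orthogonality or genericity assumption. The attack takes a bound on the bit scale of the model as input. We remove this input, at a small additive cost, when the effective number of heads is known. For fixed-point weights, a single three-token query suffices.

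**Keywords:** Model extraction · Multi-head attention · Sequence length · Token complexity · Prony's method.

## 1 Introduction

A model that answers chosen queries may reveal its weights. Carlini, Jagielski and Mironov [4] treated this as a key-recovery problem for ReLU networks, and Canales-Martínez et al. [3] made the sign-recovery step of their attack run in polynomial time. For a sequence model, the number of queries is only one of the costs of an attack. An interface limits the length of each input, and usage is normally metered in tokens.

Bhattamishra et al. [2] recover a single softmax attention head from $d^2+d$ queries of length at most two. Wang et al. [11] recover the canonical representative of an $H$-head model from $d+2H(1+d+d^2)$ queries of length at most $2H+1$. Kim and Kim [7] independently obtain $4Hd^2-2H+1$ queries with the same maximum length. Both works interpolate a rational function of the number of copies of a token, so their sequences grow with $H$.

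Short queries have been used under additional structure. Zhang et al. [12] recover heads supported on mutually orthogonal subspaces from Hessians at length two. Lin et al. [8] separate the heads of deep Transformers at lengths two and three. They use vector outputs, rotary encodings and low-rank value maps, and the success of their searches is verified numerically. Zheng, Chen and Dong [13] also use vector outputs, to extract a full block in floating-point arithmetic.

For general scalar-output attention, Kim and Kim [7] prove that the responses to *all* inputs of length three determine the canonical representative. They point out that this does not give a recovery procedure at that length. General results on analytic models, such as Sontag's [10], reduce identifiability to finitely many generic samples but provide no efficient decoder. For tanh networks, Grohs and Trödler [6] also analyze local reconstruction from such samples.

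In this work, we close the gap between identifiability and extraction. Three tokens suffice for a polynomial-time attack, and the total number of tokens can be brought within an additive $2H-1$ of the optimum.

### 1.1 Our contributions

Throughout, $P=H(d^2+d)$ is the number of parameters.

**Extraction at the optimal sequence length.** We extract the canonical representative from $P$ non-adaptive queries of length at most three (Theorem 1). We keep the length fixed and rescale the last token. With three tokens, no Taylor coefficient of the attention weight vanishes, so the response exposes all the moments needed to separate the heads.

**Near-optimal token complexity.** A two-round variant uses at most $2P-d+2H-1$ tokens (Theorem 2). Every attack needs $2P-d$ tokens (Proposition 2). The ratio of the two bounds is below $1+1/d^2$, and the saving over [7,11] is a factor $\Theta(H)$.

**Unknown scale and fixed-point weights.** The preceding attacks take a bound $B$ on the bit scale of the model. If the effective number of heads is known, as in the main theorem of [7], no such bound is needed (Theorem 3). If the weights are fixed-point numbers, one query recovers all of them deterministically (Theorem 4).

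**Table 1.** Extraction of general scalar-output multi-head attention. Here $G\le H$ is the effective number of heads, $\delta$ is the failure probability, and $\ell=O(\log(2dH/\delta))$.

| Reference | Setting | Max. length | Queries | Total tokens |
|---|---|---|---|---|
| [7] | exact arithmetic | $2H+1$ | $4Hd^2-2H+1$ | $\Theta(H^2d^2)$ |
| [11] | exact arithmetic | $2H+1$ | $2P+2H+d$ | $\Theta(H^2d^2)$ |
| Theorem 1 | $B$ known, non-adaptive | $3$ | $P$ | $3P-2d$ |
| Theorem 2 | $B$ known, two rounds | $3$ | $\le P$ | $\le 2P-d+2H-1$ |
| Theorem 3 | $B$ unknown, $G=H$ | $3$ | $P+O(H^2\log\log(B+\ell))$ | $\le3$ per query |
| Lower bounds | real weights, $H\ge2$ | $3$ | $P$ | $2P-d$ |
| Theorem 4 | fixed-point weights | $3$ | $1$ | $3$ |

All these attacks use an exact-output oracle, but they account for computation differently. The works [7,11] treat real arithmetic, logarithms and root finding as exact operations. We count bit operations, and our decoder for real weights is iterative. The precision we need is polynomial but far beyond float64, and we report no experiments.

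Several ingredients come from earlier work. The canonical target and the probe identity are from [7,11]. Wang et al. [11] also use small perturbations of an anchor to label heads, and a Gauss–Newton refinement in their experiments. Recovering atoms from moments is Prony's method [9], which Chunaev and Danchenko [5] apply to the Taylor coefficients of sums of dilates of an analytic function. Theorem 4 combines Kronecker substitution with exact Prony decoding, as in sparse interpolation [1].

## 2 Preliminaries

### 2.1 Basic Definitions and Notions

For a vector or matrix, $|\cdot|$ is the largest absolute value of an entry. The induced operator norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|_2$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$.

**Definition 1 (Multi-head Attention).** A model $\theta=\{(W_g,v_g)\}_g$, with $W_g\in\mathbb R^{d\times d}$ and $v_g\in\mathbb R^d$, maps a sequence $X=(x_1,\dots,x_N)$ of tokens in $\mathbb R^d$ to
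$$f_\theta(X)=\sum_g\frac{\sum_{i=1}^N\exp(x_i^\top W_gx_N)\,x_i^\top v_g}{\sum_{i=1}^N\exp(x_i^\top W_gx_N)}.$$

**Definition 2 (Canonical Representative [7,11]).** Merge heads with equal matrices by adding their value vectors, and then discard heads whose value vector is zero. The resulting unordered list is the *canonical representative*. Its size $G$ is the *effective number of heads*.

These operations preserve $f_\theta$. From now on, $\{(W_g,v_g)\}_{g=1}^G$ is canonical, and $v_\Sigma=\sum_gv_g$.

**Definition 3 (Bit Scale).** For an integer $B\ge1$, the model is *$B$-regular* if
$$|W_g|\le2^B,\qquad 2^{-B}\le|v_g|\le2^B,\qquad |W_g-W_h|\ge2^{-B}\quad(g\ne h).$$
It is *strongly $B$-regular* if, in addition, every sum $W_g+W_h$, including those with $g=h$, is either zero or satisfies $|W_g+W_h|\ge2^{-B}$.

Every model is strongly $B$-regular for some $B$. Our running times are polynomial in $B$, so they allow exponentially large weights and exponentially close heads.

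### 2.2 Adversarial Goals and Assumptions

**Assumptions.**

- **Known architecture.** The adversary knows $d$ and an upper bound $H\ge1$ on $G$.
- **Chosen inputs.** The adversary submits sequences of rational tokens. A query of length $N$ costs $N$ tokens.
- **Raw scalar outputs.** The answer is the real number $\mathcal O(X)=f_\theta(X)$.
- **Bit complexity.** The adversary is a randomized Turing machine. It may read an answer with error less than $2^{-p}$, paying for the digits read, and may later return to that answer for more digits.

**Definition 4 (Exact Extraction).** A real quantity is *available* if, for every $p$, the adversary can approximate it within $2^{-p}$ in polynomial time without further queries. An attack *extracts* the model if, after finitely many queries, it outputs $G$ and all canonical parameters are available in some fixed order of the heads.

Unless stated otherwise, polynomial means polynomial in $d,H,B,\log(1/\delta)$ and $p$, where $0<\delta<1$ is the failure probability. The queries do not depend on $p$, and success is a single event covering all $p$. A successful transcript therefore specifies the model exactly, on sequences of every length.

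When $G<H$ is possible, some scale information is necessary. An extra head with a small enough value vector is consistent with all the digits that an attack reads before it announces $G$.

## 3 From Duplicate Tokens to Short-Query Barriers

### 3.1 Prior Duplicate-Token Recovery

Let $X_s(u,z)$ consist of the token $z+u$ followed by $s\ge1$ copies of $z$. Put
$$\phi_s(y)=\frac{\mathrm e^y}{s+\mathrm e^y}.$$

**Lemma 1 (Probe identity [7,11]).** *A one-token query $u$ returns $u^\top v_\Sigma$, and*
$$\mathcal O(X_s(u,z))=z^\top v_\Sigma+\sum_{g=1}^G(u^\top v_g)\,\phi_s(u^\top W_gz).$$

*Proof.* A lone token has attention weight one. In $X_s(u,z)$, the first token exceeds each other token by $u^\top W_gz$ in score and by $u^\top v_g$ in value. Its weight in head $g$ is therefore $\phi_s(u^\top W_gz)$. □

The attacks in [7,11] fix $(u,z)$ and interpolate this expression at $s=1,\dots,2H$. We will use only $s\le2$. Two barriers limit how far the cost can be reduced.

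### 3.2 Barrier I: Two Tokens Cannot See Opposite Heads

The following example appears in [12, Section 7].

**Proposition 1 (Length lower bound).** *For $H\ge2$, no attack whose queries have length at most two succeeds with positive probability on every strongly $1$-regular model.*

*Proof.* For $w\in[1,2]$, take the heads $(wI,e_1)$ and $(-wI,e_1)$. Since $\phi_1(y)+\phi_1(-y)=1$, the answers at lengths one and two do not depend on $w$. The success events for these uncountably many models are disjoint, so one of them has probability zero. □

### 3.3 Barrier II: Almost Every Parameter Costs Two Tokens

The next proposition makes the dimension count of [11, Section 4.6] precise and extends it to tokens. Let $\mathcal U\subset\mathbb R^P$ be the box
$$|W_g-gI|<\tfrac14,\qquad|v_g-e_1|<\tfrac14\qquad(g=1,\dots,H).$$
Its points are distinct canonical models, all strongly $B$-regular for $B\ge\log_2(H+1)$.

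**Proposition 2 (Token lower bound).** *Consider any adaptive randomized attack, with unlimited time and sequence length. For a uniformly random model in $\mathcal U$, the probability that it succeeds with fewer than $P$ queries, or with fewer than $2P-d$ tokens, is zero.*

*Proof.* Fix the coins, and let the oracle supply binary truncations. For a finite list $\mathcal X$ of rational queries, let $A_{\mathcal X}$ be the Borel set of models on which the attack asks exactly $\mathcal X$ and succeeds. Two models in $A_{\mathcal X}$ with the same answers produce the same run, so they are equal.

Suppose $\mathcal X$ contains $q_1$ one-token queries and $q_2$ longer ones. Put $m=\min(q_1,d)$. By Lemma 1, all the answers are determined by an analytic map $\mathcal U\to\mathbb R^{m+q_2}$, which is injective on $A_{\mathcal X}$.

Assume $m+q_2<P$. The map attains its maximal rank outside a proper analytic subset, which is null. By the constant rank theorem, the rest of $\mathcal U$ is covered by countably many charts in which the map is constant on coordinate slices of positive dimension. Each slice meets $A_{\mathcal X}$ at most once, so $A_{\mathcal X}$ is null by Fubini's theorem.

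There are countably many lists $\mathcal X$. Hence, outside a null set, success requires $m+q_2\ge P$. The attack then makes at least $P$ queries and uses at least $m+2(P-m)\ge2P-d$ tokens. Averaging over the coins finishes the proof. □

## 4 Three-Token Extraction via Moments

### 4.1 Extraction Guarantee

**Theorem 1 (Three-token extraction).** *Given $d,H,B,\delta$, there is a polynomial-time attack that extracts every $B$-regular model with at most $H$ heads, with probability at least $1-\delta$. It is non-adaptive, and makes $d$ queries of length one and $P-d$ queries of length three.*

### 4.2 Attack Overview

For a pair $(u,z)$, head $g$ is seen through its *atom*
$$(c_g,\lambda_g)=(u^\top v_g,\;u^\top W_gz).$$
Queries $X_2(u,tz)$ at small values of $t$ approximate the moments $\sum_gc_g\lambda_g^k$. Prony's method turns these into approximate atoms. We show that this approximation lies in a region where an iteration on the *same* answers converges to the exact atoms.

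This global step is performed once, at a random anchor pair. All other pairs are so close to the anchor that its atoms are a valid starting point for them. Their atoms are then obtained with consistent head labels, at a cost of one measurement per unknown.

### 4.3 Scaled-Token Probes

**Definition 5 (Atom Vector).** An *atom vector* is a list $x=(c_g,\lambda_g)_{g=1}^G$ with $G\le H$. Its moments and responses are
$$m_k(x)=\sum_gc_g\lambda_g^k,\qquad F_{s,x}(t)=\sum_gc_g\big(\phi_s(t\lambda_g)-\phi_s(0)\big).$$
It is *$K$-regular* if $|x|\le2^K$, all $|c_g|\ge2^{-K}$, and $|\lambda_g-\lambda_h|\ge2^{-K}$ for $g\ne h$.

Let $x=x(u,z)$ be the atom vector of a pair $(u,z)$. By Lemma 1,
$$m_0(x)=u^\top v_\Sigma,\qquad F_{s,x}(t)=\mathcal O(X_s(u,tz))-\Big(tz+\frac u{s+1}\Big)^{\!\top}v_\Sigma.\tag{1}$$
Thus, after the $d$ one-token queries $e_1,\dots,e_d$, the moment $m_0$ is free, and each value of $F_{s,x}$ costs one query of length $s+1$.

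Write $\phi_s(y)=\sum_k\beta_{s,k}y^k$. For small $t$,
$$F_{s,x}(t)=\sum_{k\ge1}\beta_{s,k}\,m_k(x)\,t^k.\tag{2}$$

**Lemma 2 (Three tokens expose every moment).** *On the strip $|\operatorname{Im}y|\le1$, the function $\phi_s$ is analytic and $|\phi_s|\le1$. In particular, $|\beta_{s,k}|\le1$. The number $(s+1)^{k+1}k!\,\beta_{s,k}$ is an integer. For $s\ge2$ it is nonzero for every $k$. For $s=1$ and $k\ge1$ it is nonzero exactly when $k$ is odd.*

*Proof.* We have $\phi_s(y)=1/(1+s\mathrm e^{-y})$, and $\operatorname{Re}\mathrm e^{-y}>0$ on the strip. This gives the first claim, and Cauchy's estimate gives the second.

Put $w=\mathrm e^y$, so that $\phi_s=1-s/(s+w)$. The $k$-th derivative of $1/(s+w)$ with respect to $y$ is $A_k(w)/(s+w)^{k+1}$, where
$$A_0=1,\qquad A_{k+1}=w\big((s+w)A_k'-(k+1)A_k\big).$$
By induction, $A_k\in\mathbb Z[w]$ and $A_k\equiv(-w)^k\pmod s$. The number in the statement is $1$ for $k=0$ and $-sA_k(1)$ for $k\ge1$. If $s\ge2$, it is nonzero because $A_k(1)\equiv\pm1\pmod s$.

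Finally, $\phi_1(y)=\frac12+\frac12\tanh(y/2)$. Up to sign, the Taylor coefficients of $\tanh$ are those of $\tan$. The even ones vanish, and the odd ones of $\tan$ are positive because $\tan'=1+\tan^2$. □

**Constants.** Fix an integer $K\ge\log_2(4H)$. The letter $E$ denotes a bound of the form $2^{CH^2K}$, where the absolute constant $C$ may change between occurrences. We set
$$\tau=2^{-C_0H^2K}.$$
None of the bounds $E$ depends on $C_0$. We choose the integer $C_0$ last, so that the finitely many requirements of the form $E\tau\le1$ hold.

We repeatedly use a consequence of Cramer's rule. A matrix of order at most $2H$, with entries bounded by $2^{O(HK)}$ and determinant at least $1/E$ in absolute value, has an inverse of norm at most $E$. Such a bound persists when the entries are perturbed by $E\tau$.

**Lemma 3 (Moments from samples).** *Let $1\le n\le2H$. Take either $s=2$ and $\nu_j=j$, or $s=1$ and $\nu_j=2j-1$. There is an explicit rational matrix $T$ with $\|T\|\le E\tau^{-4H}$ such that*
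$$\Phi_{s,n}(x):=T\,\big(F_{s,x}(k\tau)\big)_{k=1}^n=\big(m_{\nu_j}(x)\big)_{j=1}^n+R(x).$$
*For $|x|\le2^{K+1}$, the remainder $R$ and its first and second partial derivatives are bounded by $E\tau$.*

*Proof.* The integer matrix $V=(k^{\nu_j})_{k,j=1}^n$ is, up to row scaling, a Vandermonde matrix in $k$ or in $k^2$. Hence $\|V^{-1}\|\le E$. Put
$$T=\operatorname{diag}(\beta_{s,\nu_j}\tau^{\nu_j})^{-1}V^{-1}.$$
By Lemma 2, $T$ is well defined and $\|T\|\le E\tau^{-\nu_n}$, with $\nu_n<4H$. It maps the terms of (2) of degree at most $\nu_n$ exactly to the stated moments.

Let $x$ be complex with $|x|\le2^{K+2}$, and put $q=2H\tau2^{K+2}\le\frac12$. At each node $k\tau$, the remaining terms of (2) sum to at most
$$2H2^{K+2}q^{\nu_n+1}\le E\tau^{\nu_n+1}$$
in absolute value. So $R$ is analytic and bounded by $E\tau$ on this polydisc. Cauchy's estimates bound its derivatives on the smaller one. □

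### 4.4 Atom Recovery

For $G\ge1$, we use three square systems:
$$\Psi_{\rm val}(x)=\big(m_0(x),\Phi_{2,2G-1}(x)\big),\qquad\Psi_{\rm sc}(\lambda)=\Phi_{2,G}(c,\lambda),\qquad\Psi_{\rm odd}(x)=\Phi_{1,2G}(x).$$
In $\Psi_{\rm sc}$, the coefficients $c$ are held fixed. The third system is needed only in Section 5.

**Lemma 4 (Conditioning).** *Let $x$ be $K$-regular. The Jacobians of the three maps are $E$-Lipschitz within distance one of $x$. At $x$, the Jacobians of $\Psi_{\rm val}$ and $\Psi_{\rm sc}$ have inverses of norm at most $E$. The same holds for $\Psi_{\rm odd}$ if $|\lambda_g+\lambda_h|\ge2^{-K}$ for all $g,h$, including $g=h$.*

*Proof.* By Lemma 3, it suffices to treat the corresponding moment maps. Their first and second partial derivatives are bounded by $2^{O(HK)}$. Up to sign, their Jacobian determinants are
$$\prod_gc_g\prod_{g<h}(\lambda_g-\lambda_h)^4,\qquad G!\prod_gc_g\prod_{g<h}(\lambda_g-\lambda_h),\qquad\prod_g2c_g\lambda_g^3\prod_{g<h}(\lambda_g^2-\lambda_h^2)^4.$$
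The first two are the confluent and ordinary Vandermonde formulas. The third follows from the first by the substitution $(c_g,\lambda_g)\mapsto(c_g\lambda_g,\lambda_g^2)$. Under the hypotheses, each has absolute value at least $1/E$. □

The next lemma is the standard chord iteration, with rounding included.

**Lemma 5 (Local inversion).** *Let $L\ge1$ be known. Suppose $D\Psi$ is $L$-Lipschitz within distance one of $\xi\in\mathbb R^n$, and $\|D\Psi(\xi)^{-1}\|\le L$. Suppose that $\Psi(\xi)$ is available, as are $\Psi$ and $D\Psi$ at given rational points. Given a rational $\xi_0$ with $|\xi_0-\xi|\le r:=1/(32L^2)$, the point $\xi$ is available, with a cost that is also polynomial in $\log L$.*

*Proof.* Compute a rational $J$ with $\|J-D\Psi(\xi_0)\|\le Lr$. On the ball $|y-\xi|\le r$ we have $\|J-D\Psi(y)\|\le3Lr$. Taking $y=\xi$ gives $\|J^{-1}\|\le2L$. The map
$$y\mapsto y-J^{-1}\big(\Psi(y)-\Psi(\xi)\big)$$
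fixes $\xi$, and its Lipschitz constant on the ball is at most $6L^2r<\frac14$.

Iterate it from $\xi_0$, computing and rounding each step with total error at most $\frac12\min(r,2^{-p})$. The iterates stay in the ball. After $p+2$ steps, the error is at most $4^{-p-2}r+\frac23\,2^{-p}<2^{-p}$. □

**Proposition 3 (Global atom recovery).** *Let $x$ be $K$-regular, with an unknown number $G\le H$ of atoms. From $m_0(x)$ and $F_{2,x}(k\tau)$ for $k=1,\dots,2H-1$, one can compute $G$, and $x$ is available up to ordering. The time for precision $2^{-p}$ is polynomial in $H,K,p$.*

*Proof.* Lemma 3 gives rational approximations of $m_0,\dots,m_{2H-1}$ with error $E\tau$.

*Number of atoms.* For $1\le n\le H$, the Hankel matrix $M_n=(m_{i+j})_{0\le i,j<n}$ equals $U_n\operatorname{diag}(c)U_n^\top$, where $U_n=(\lambda_g^i)_{0\le i<n,\,g\le G}$. Hence $\det M_n=0$ for $n>G$. If $G\ge1$, then
$$|\det M_G|=\prod_g|c_g|\prod_{g<h}|\lambda_g-\lambda_h|^2\ge2^{-KH^2}.$$
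We know these determinants within $E\tau$. So $G$ is the largest $n$ whose approximate determinant exceeds $2^{-KH^2-1}$ in absolute value. If there is no such $n$, then $G=0$ and we are done.

*Approximate atoms.* The coefficients of $Q(y)=\prod_g(y-\lambda_g)=y^G+\sum_{j<G}q_jy^j$ satisfy
$$M_G\,q=-(m_G,\dots,m_{2G-1})^\top.$$
Solving the approximate system gives a monic rational $\widetilde Q$ of degree $G$ with $|\widetilde Q-Q|\le\zeta:=E\tau$ on $[-2^{K+1},2^{K+1}]$.

Put $\epsilon=2\zeta2^{(K+1)H}$, which is less than $2^{-K-1}$. The two values $Q(\lambda_g\pm\epsilon)$ have opposite signs and absolute values at least $\epsilon2^{-(K+1)H}>\zeta$. Thus $\widetilde Q$ has a root in each of the $G$ disjoint intervals $(\lambda_g-\epsilon,\lambda_g+\epsilon)$, and these are all its roots. Sturm sequences and bisection locate them within $\tau$ in polynomial time.

We now know $\lambda$ within $E\tau$. The system $U_Gc=(m_0,\dots,m_{G-1})^\top$ then gives $c$ within $E\tau$.

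*Exact atoms.* The value $\Psi_{\rm val}(x)$ is a known linear function of the given data, so it is available. By Lemma 4, Lemma 5 applies with $L=E$. Our approximation is a valid starting point by the choice of $C_0$. □

### 4.5 From Atoms to Parameters

Put $M=\lceil3H^2/\delta\rceil$ and $\ell=2\lceil\log_2(4dM)\rceil$. Draw the coordinates of the *anchor* $(a,z)$ independently and uniformly from $\{1/M,2/M,\dots,1\}$. Call the anchor *good* if, for all $g,h$ and both signs,
$$|a^\top v_g|\ge\frac{|v_g|}{2M},\qquad|a^\top(W_g\pm W_h)z|\ge\frac{|W_g\pm W_h|}{4M^2}.\tag{3}$$

**Lemma 6 (Random anchors).** *For every model, the anchor is good with probability at least $1-\delta$. If it is good and the model is $B$-regular, then $x(a,z)$ is $(B+\ell-1)$-regular.*

*Proof.* Let $w\ne0$. Condition on all coordinates of $a$ except the one at a largest entry of $w$. The possible values of $a^\top w$ are spaced $|w|/M$ apart, so
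$$\Pr\big[|a^\top w|<|w|/(2M)\big]\le1/M.$$
For a matrix $A\ne0$, apply this first to $z$ and a row containing a largest entry of $A$, and then to $a$ and $Az$. Each matrix condition in (3) therefore fails with probability at most $2/M$.

There are at most $H$ vector conditions and, up to sign, $H^2$ nontrivial matrix conditions. The total failure probability is at most $3H^2/M\le\delta$. The last claim follows from (3), from $|x(a,z)|\le d^22^B$, and from $2^{\ell-1}\ge8d^2M^2$. □

Set $K=B+\ell$. For $0<\eta\le\tau$, define
$$a_1=a,\quad z_1=z,\qquad a_i=a+\eta e_i,\quad z_i=z+\eta e_i\quad(2\le i\le d).$$
Both families are bases, because the first coordinates of $a$ and $z$ are nonzero. The atom vectors $x^{ij}=x(a_i,z_j)$ satisfy
$$|x^{ij}-x^{11}|\le3d2^B\eta\le2^K\eta.\tag{4}$$
For a good anchor, they are therefore all $K$-regular. We call $(i,1)$ with $i\ge2$ a *value block*, and $(i,j)$ with $j\ge2$ a *score block*.

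**Algorithm 1.** ThreeTokenExtraction$(\mathcal O,d,H,B,\delta)$

1. Draw the anchor and set $\eta=\tau$. Query $e_1,\dots,e_d$.
2. For $1\le i\le d$ and $1\le k\le2H-1$, query $X_2(a_i,k\tau z_1)$.
3. For $1\le i\le d$, $2\le j\le d$ and $1\le k\le H$, query $X_2(a_i,k\tau z_j)$.
4. Recover $G$ and $x^{11}$ by Proposition 3, and stop if $G=0$. Fix a rational approximation $\xi_0$ of $x^{11}$ within $\eta$.
5. In each value block, invert $\Psi_{\rm val}$, starting from $\xi_0$.
6. In each score block, invert $\Psi_{\rm sc}$, starting from the $\lambda$-part of $\xi_0$.
7. Solve for $v_g$ and $W_g$ from the numbers $a_i^\top v_g$ and $a_i^\top W_gz_j$.

*Proof of Theorem 1.* No query depends on an answer, and the number of queries is
$$d+d(2H-1)+d(d-1)H=P.$$
Assume that the anchor is good. By (1), the answers supply all the data used in Steps 4–6. Step 4 is correct by Proposition 3. Label the heads in the order in which that step returns them.

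By (4), $\xi_0$ is within $E\tau$ of every $x^{ij}$ under this labeling. Lemmas 4 and 5 therefore make each $x^{i1}$ available. The vector $x^{ij}$ has the same coefficients $c_g=a_i^\top v_g$ as $x^{i1}$. Hence the map $\Psi_{\rm sc}$ of block $(i,j)$, and its Jacobian, can be evaluated to any precision. The same two lemmas make $x^{ij}$ available.

Step 7 inverts two rational matrices of polynomial bit size. Every step increases the required precision by at most a polynomial amount, and the steps are nested to constant depth. The total time is polynomial. □

### 4.6 Discussion

**Fixed-length interfaces.** Suppose the oracle accepts only one length $N\ge3$. A one-token query is simulated by $N$ copies of the token. Lemma 2 holds for $s=N-1$, so the proof goes through after enlarging $K$ to be at least $\log_2N$. Thus $P$ queries of any one prescribed length $N\ge3$ suffice.

**Closed-form decoding.** A weaker length reduction is possible with the non-iterative decoders of [7,11]. Take $r$ copies of $z+u$ followed by $q$ copies of $z$. The calculation in Lemma 1 then holds with $s=q/r$. There are $(3/\pi^2+o(1))N^2$ coprime pairs of positive integers with $q+r\le N$, and those decoders need only $2H$ distinct positive nodes. So they can be run at length $O(\sqrt H)$.

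## 5 Token-Efficient Extraction

Algorithm 1 spends about three tokens per parameter. Once the anchor is known, most of its queries can be shortened. Opposite heads are the exception, by Barrier I. However, two opposite heads share one matrix up to sign, and this saving pays for their longer queries.

**Theorem 2 (Token complexity).** *Given $d,H,B,\delta$, there is a polynomial-time two-round attack that extracts every strongly $B$-regular model with at most $H$ heads, with probability at least $1-\delta$. It makes at most $P$ queries, each of length at most three, and uses at most*
$$2P-d+2H-1$$
*tokens.*

The rest of this section is the proof. We keep the notation of Section 4.5 and assume that the anchor is good.

### 5.1 Stage I: Classifying the Heads

The first round obtains $v_\Sigma$ and applies Proposition 3 to the anchor. It uses $d+2H-1$ queries and $d+6H-3$ tokens. If $G=0$, the attack stops.

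Call head $g$ *zero* if $W_g=0$, *paired* if $W_g=-W_h$ for some $h\ne g$, and *single* otherwise. Let there be $G_0\le1$ zero heads, $G_1$ single heads and $G_2$ pairs, so that $G=G_0+G_1+2G_2$.

At the anchor, $\lambda_g+\lambda_h=0$ if $W_g+W_h=0$. Otherwise, (3) and strong regularity give $|\lambda_g+\lambda_h|\ge2^{1-K}$. The adversary can therefore compute the classification.

In every block, a zero head has $\lambda_g=0$ and a pair has $\lambda_g=-\lambda_h$. After imposing these relations, a block has $n$ unknown coordinates, of which $n_1$ belong to single heads:
$$\text{value block: }\ n=2G_1+3G_2+G_0,\quad n_1=2G_1;$$
$$\text{score block: }\ n=G_1+G_2,\quad n_1=G_1.$$
Blocks with $n=0$ are skipped.

### 5.2 Stage II: Selecting the Queries

The *candidate measurements* of a block are $m_0(x)$ and $F_{s,x}(k\tau)$, for $s\in\{1,2\}$ and $1\le k\le2H$. We regard them as functions of the $n$ unknown coordinates.

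**Lemma 7 (Query selection).** *In polynomial time, one can select $n$ candidates whose Jacobian at the anchor has an inverse of norm $2^{\operatorname{poly}(H,K)}$. In a score block, their cost is at most $2n_1+3(n-n_1)$ tokens. In a value block, one of them is $m_0$, and their cost is at most $2n_1+3(n-n_1)-2$ tokens.*

*Proof.* We claim the following for some explicit $\sigma=\tau^{4H}/E$. For every Euclidean unit vector $w\in\mathbb R^n$, some candidate has a derivative along $w$ of absolute value at least $2\sigma$. If $w$ is supported on the coordinates of single heads, a two-token candidate has this property.

Indeed, $w$ induces a variation of the atom vector with an entry of size at least $1/\sqrt{2H}$. By Lemma 4, the derivative along this variation of $\Psi_{\rm val}$, or of $\Psi_{\rm sc}$ in a score block, has size at least $1/E$. These maps are linear images of the candidates under matrices of norm at most $E\tau^{-4H}$. This proves the first part of the claim. For the second part, apply the same argument to $\Psi_{\rm odd}$ on the atoms of the single heads. They satisfy the extra hypothesis of Lemma 4, and the other heads do not contribute to the derivative along $w$.

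By Lemma 2, the entries of the candidate gradients are at most $2^{K+1}$ in absolute value. Put $L_0=n!\,(2^{K+2}/\sigma)^n$. Round these entries to rationals within $1/(2nL_0)$, keeping the gradient of $m_0$ exact. The claim remains true for the rounded gradients, with $\sigma$ in place of $2\sigma$.

Select rounded gradients one at a time, each at Euclidean distance at least $\sigma$ from the span of its predecessors. In a value block, start with $m_0$, whose gradient has norm at least one. While fewer than $n_1$ have been selected, some unit vector supported on single heads is orthogonal to all of them. The claim then lets us select a two-token candidate. After that, the claim applied to any unit vector orthogonal to the span lets us continue until $n$ are selected. Squared distances are rational, so the selection takes polynomial time.

The selected rounded matrix has determinant at least $\sigma^n$ in absolute value. Its inverse has norm at most $L_0$, so the inverse of the unrounded Jacobian has norm at most $2L_0$. The first $n_1$ selections cost at most two tokens each and the others at most three. In a value block, the first selection is free. □

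The candidates have second derivatives bounded by $E$ near the anchor. By (4), we can therefore choose $\eta=2^{-\operatorname{poly}(H,K)}\le\tau$ so small that, in every block:

- the selected Jacobian at $x^{ij}$ has an inverse of norm at most $4L_0$;
- an $\eta$-approximation of the anchor is a valid starting point in Lemma 5, with $L=\max(4L_0,E)$.

The second round asks the selected queries in all blocks. As in Theorem 1, Lemma 5 makes first the value blocks and then the score blocks available. Linear algebra then gives the parameters.

### 5.3 Counting the Tokens

A value block uses at most $2H-1$ queries and a score block at most $H$. The attack thus makes at most $P$ queries.

There are $d-1$ value blocks and $d(d-1)$ score blocks. By Lemma 7, the number of tokens in the second round is at most
$$\begin{aligned}&(d-1)(4G_1+9G_2+3G_0-2)+d(d-1)(2G_1+3G_2)\\&\qquad=(d-1)\big[(2d+4)G_1+(3d+9)G_2+3G_0-2\big]\\&\qquad\le(d-1)\big[(2d+4)H-2\big]=2P-4H-2d+2.\end{aligned}$$
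The inequality uses $3d+9\le2(2d+4)$. The last bound is nonnegative, so it also covers $G=0$. Adding the $d+6H-3$ tokens of the first round gives $2P-d+2H-1$. This proves Theorem 2. □

## 6 Unknown Scale and Fixed-Point Weights

### 6.1 Extraction without a Scale Bound

Guessing $B$ is not enough to remove it from the input. A head with a huge score is saturated on the probes, and a wrong guess might still produce plausible atoms. We need a test that is sound for heads of every size. Define
$$\Gamma(y)=\big(\phi_2(ky)\big)_{k=-4H}^{4H}.$$
For real $y$ we have $|\Gamma(y)|_2\le\sqrt{8H+1}\le3H$.

**Lemma 8 (Separation across scales).** *There is an absolute integer constant $C_1\ge1$ such that $\rho=2^{-C_1H^3}$ has the following property. Let $A$ be a set of at most $2H-1$ reals, each of absolute value at most $\rho$ or at least $1/\rho$. Let $|y_0|\le\rho$, and suppose $|y_0-y|\ge\gamma$ for all $y\in A$, where $0<\gamma\le1$. Then the Euclidean distance from $\Gamma(y_0)$ to the span of $\{\Gamma(y):y\in A\}$ is at least $\rho\gamma^{2H}$.*

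*Proof.* See Appendix A. □

**Theorem 3 (Unknown scale).** *Given only $d,H,\delta$, there is an attack with queries of length at most three that extracts every model with exactly $H$ effective heads. If the model is $B$-regular, then with probability at least $1-\delta$ the attack succeeds, runs in polynomial time, and makes $P+O(H^2\log\log(B+\ell))$ queries.*

*Proof.* Obtain $v_\Sigma$ and draw an anchor. Assume that the anchor is good, which is an event that does not involve $B$. Write $x=x(a,z)$. We try the guesses $K=K_0,K_0^2,K_0^4,\dots$, where $K_0=\lceil\log_2(4H)\rceil$.

*The test.* For a guess $K$, put
$$\gamma=2^{-K-3},\qquad t_j=2^{-K-2}\rho^{2j+1}\quad(0\le j\le H),\qquad\Delta=\rho(\gamma t_H)^{2H}.$$
Run the procedure of Proposition 3 with parameter $K$ and a precision $p=\operatorname{poly}(H,K)$ specified below, stopping it at its time bound. Reject the guess unless it returns a $(K+1)$-regular vector $(\hat c_g,\hat\lambda_g)_{g=1}^H$.

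By (1), a further $8H(H+1)$ three-token queries make the vectors $Y_j=\sum_gc_g\Gamma(t_j\lambda_g)$ available. Approximate
$$\max_j\Big|Y_j-\sum_g\hat c_g\Gamma(t_j\hat\lambda_g)\Big|_2$$
well enough to accept whenever it is at most $\gamma\Delta/2$, and to reject whenever it exceeds $\gamma\Delta$.

*Completeness.* If $K\ge B+\ell$, then $x$ is $K$-regular by Lemma 6. The returned vector is then within $2^{-p}$ of $x$, and the residual is at most $\operatorname{poly}(H)2^{K-p}$. Choose $p\ge K+2$ so that this is at most $\gamma\Delta/2$. The guess is then accepted. Hence some $K\le(B+\ell)^2$ is accepted after $O(\log\log(B+\ell))$ guesses, each costing $O(H^2)$ queries.

*Soundness.* Suppose $K$ is accepted. The $H+1$ open intervals $(\rho/t_j,\,1/(\rho t_j))$ are disjoint, so one of them contains no $|\lambda_g|$. Fix this $j$. Every $t_j|\lambda_g|$ is then at most $\rho$ or at least $1/\rho$. Moreover, $t_j|\mu|\le\rho$ whenever $|\mu|\le2^{K+2}$.

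Lemma 8 now gives the following statement about the $2H$ numbers $\lambda_g,\hat\lambda_g$:

> $(*)$ Let $\mu$ be one of them, with $|\mu|\le2^{K+2}$. Let $A$ be a set of others, all at distance at least $\gamma$ from $\mu$. Then $\Gamma(t_j\mu)$ is at distance at least $\Delta$ from the span of $\{\Gamma(t_jy):y\in A\}$.

We have $|\hat c_g|\ge4\gamma$, and the $\hat\lambda_g$ are $4\gamma$-separated. If some $\hat\lambda_g$ were at distance at least $\gamma$ from every true score, $(*)$ would force a residual of at least $4\gamma\Delta$. So each $\hat\lambda_g$ is at distance less than $\gamma$ from a true score.

There are only $H$ true scores. After relabeling, $|\lambda_g-\hat\lambda_g|<\gamma$ for every $g$. In particular, the true scores are $2\gamma$-separated and bounded by $2^{K+2}$.

Apply $(*)$ to $\hat\lambda_g$, against all the other numbers except $\lambda_g$. Then apply it to $\lambda_g$, against the other true scores. This gives
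$$4\gamma\Delta\le\gamma\Delta+3H|c_g|,\qquad|c_g|\Delta\le|Y_j|_2\le\gamma\Delta+3H^22^{K+1}\le H^2/\gamma.$$
Thus $x$ is $K'$-regular for the known value $K'=\lceil\log_2(H^2/(\gamma\Delta))\rceil=\operatorname{poly}(H,K)$.

*Extraction.* By (3), $|v_g|\le2M|c_g|$ and $|W_g|\le4M^2|\lambda_g|$. We also have $|v_g|\ge|c_g|/d$ and $|W_g-W_h|\ge|\lambda_g-\lambda_h|/d^2$. So the model is $(K'+\ell)$-regular. Run Algorithm 1 with this bound, reusing the anchor and the one-token queries. □

### 6.2 One Query for Fixed-Point Weights

Barrier II concerns a continuum of models. For weights on a grid, the moments can instead be read from the digits of one answer. Barrier I still applies when $H\ge2$, as its examples $w=1$ and $w=2$ show.

**Theorem 4 (One-query extraction).** *Suppose every entry of the canonical parameters is an integer multiple of $2^{-b}$ with absolute value at most $2^b$, for a known integer $b\ge1$. A deterministic attack recovers these parameters exactly from one three-token query. It runs in time $\operatorname{poly}(d,H,b)$ and reads $O(H^2d^2(b+\log H))$ bits of the answer.*

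*Proof.* Put $S=4H\cdot4^b$ and $U=S^{d^2}$, and take
$$a=2^b(S^{i-1})_{i=1}^d,\qquad z=(S^{d(j-1)})_{j=1}^d.$$
For this pair, $c_g$, $\lambda_g$ and $m_0$ are integers. Their signed base-$S$ digits are the entries of $2^bv_g$, $2^bW_g$ and $2^bv_\Sigma$, respectively. These digits have absolute value at most $S/4$, so the integers determine them. In particular, the $c_g$ are nonzero and the $\lambda_g$ are distinct. Also, $|c_g|$, $|\lambda_g|$ and $|z^\top v_\Sigma|$ are at most $U$.

Query $X_2(a,tz)$ with $1/t=16H\,9^H(2H)!\,U^{2H+1}$. The answer is
$$y=\frac{m_0}3+t\,z^\top v_\Sigma+\sum_{k\ge1}\beta_{2,k}m_kt^k.$$
Read it within $t^{2H}$. The terms of the series beyond degree $k$ sum to at most $2HU^{k+2}t^{k+1}$ in absolute value. Therefore $|3y-m_0|\le9HU^2t<\frac18$. Rounding gives $m_0$, and its digits give $v_\Sigma$.

Suppose $m_0,\dots,m_{k-1}$ are known, where $1\le k\le2H-1$. Subtract all known terms from $y$ and divide by $\beta_{2,k}t^k$. By Lemma 2, $1/|\beta_{2,k}|\le9^H(2H)!$. So the tail and the reading error each contribute at most $\frac18$, and rounding gives the integer $m_k$.

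With $m_0,\dots,m_{2H-1}$ known exactly, the Hankel computations in Proposition 3 give $G$ and $Q$ exactly. The roots of $Q$ are the integers $\lambda_g$, and a Vandermonde system gives the $c_g$. Their digits give the parameters. The bit count follows from $\log(1/t)=O(Hd^2(b+\log H))$. □

## 7 Conclusions

The sequence length needed to extract multi-head softmax attention in polynomial time does not grow with the number of heads. For every $H\ge2$, it is exactly three. For real weights of known bit scale, the total number of tokens needed lies between $2H(d^2+d)-d$ and that number plus $2H-1$. Limiting the context length therefore does not protect a model whose outputs are exact.

**Future work.** The additive gap of $2H-1$ tokens remains open. We also do not know whether, for real weights at constant length, the iteration can be replaced by polynomially many exact algebraic operations and logarithms. Finally, we have not optimized the output precision, which would have to be reduced substantially for a floating-point attack.

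## A Proof of the Separation Lemma

Put $n=2H$, so that coordinates are indexed by $-2n\le k\le2n$.

**Three curves.** For $r>0$, define $\Gamma_+(r)=\Gamma(-\log r)$ and $\Gamma_-(r)=\Gamma(\log r)$. For $k>0$, the coordinates $k$, $0$ and $-k$ of $\Gamma_+(r)$ are
$$\frac1{1+2r^k},\qquad\frac13,\qquad\frac{r^k}{2+r^k}.$$
The curve $\Gamma_-$ is obtained by exchanging $k$ and $-k$. All three curves $\Gamma,\Gamma_+,\Gamma_-$ extend analytically to the disc of radius $1/(2n)$ about zero, where their coordinates are bounded by $2$.

**Their Taylor vectors are independent.** Consider the $3n$ Taylor coefficient vectors at zero, of orders $0,\dots,n-1$, and suppose a linear combination of them vanishes. The vectors from $\Gamma$ are $(\beta_{2,j}k^j)_k$. Their contribution is $(q(k))_k$ for a polynomial $q$ of degree less than $n$. By Lemma 2, $q=0$ only if all their coefficients vanish.

Let $\alpha_\pm$ be the coefficients of $\Gamma_\pm(0)$. The vectors of orders $1,\dots,n-1$ from $\Gamma_\pm$ vanish at coordinate $0$ and at all coordinates with $|k|\ge n$. Thus
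$$q(k)=-\alpha_+\quad(n\le k\le2n),\qquad q(k)=-\alpha_-\quad(-2n\le k\le-n).$$
So $q$ is constant and $\alpha_+=\alpha_-=-q$. Coordinate $0$ gives $q-2q/3=0$. Hence $q=\alpha_+=\alpha_-=0$.

If any coefficient remains, let $j\ge1$ be the largest order at which the coefficients $(\alpha,\alpha')$ of $\Gamma_+$ and $\Gamma_-$ are not both zero. Lower positive orders vanish at coordinates $\pm j$. These two coordinates give
$$-2\alpha+\alpha'/2=0,\qquad\alpha/2-2\alpha'=0.$$
Then $\alpha=\alpha'=0$, a contradiction.

After multiplication by $6^nn!$, the Taylor vectors have integer entries of size $2^{O(n\log n)}$. Their Gram determinant is then a positive integer. Consequently, the matrix of Taylor vectors has smallest singular value at least $\sigma_0=2^{-O(n^2\log n)}$.

**Divided differences.** Split $A\cup\{y_0\}$ into three groups, according to whether $|y|\le\rho$, $y\ge1/\rho$ or $y\le-1/\rho$. In the first group, use $y$ as a node of $\Gamma$, and list $y_0$ last. In the other two, use $r=\mathrm e^{-|y|}\le\rho$ as a node of $\Gamma_+$ or $\Gamma_-$.

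In each group, form the divided differences of the curve on the first node, on the first two nodes, and so on. Their orders are less than $n$. By the mean value theorem for divided differences, each coordinate of a difference of order $j$ equals $f^{(j)}(\xi)/j!$, where $f$ is that coordinate of the curve and $|\xi|\le\rho$. By Cauchy's estimates, this differs from the Taylor coefficient of order $j$ by at most $\rho\,2^{O(n\log n)}$.

For a sufficiently large absolute constant $C_1$, the matrix of all these divided differences therefore has smallest singular value at least $\sigma_0/2\ge\rho$.

Let $w$ be the last divided difference of the first group, which is the only one that involves $y_0$. The others span the same space $\mathcal V$ as $\{\Gamma(y):y\in A\}$, and $w$ is at distance at least $\rho$ from $\mathcal V$. By Newton's interpolation formula,
$$\Gamma(y_0)\in\mathcal V+w\prod_{y\in A,\ |y|\le\rho}(y_0-y).$$
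The product has absolute value at least $\gamma^{2H}$. This proves Lemma 8. □
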